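# A short proof of the wavelet risk bound in a heteroscedastic convolution model

Claude

*Autonomous unpublished manuscript*

**Abstract** We study Chesneau's hard thresholding estimator of a bounded, compactly supported density observed with heteroscedastic ordinary smooth errors. We give a short, self-contained proof of his upper bound for its mean integrated squared error over Besov balls. A single elementary inequality replaces the usual separate bounds on the truncation bias, the fourth moment and the large deviations. The estimator and the rate are unchanged, and the proof allows smaller thresholds and more Besov indices. We also show that the lower bound stated alongside this result can fail when the error scales are unbounded.

**Keywords** Density deconvolution · Heteroscedasticity · Hard thresholding · Truncated mean · Oracle inequality.

**Mathematics Subject Classification** 62G07, 62G20.

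## 1 Motivations

We observe

$$Y_v=X_v+\epsilon_v,\qquad v\in\{1,\ldots,n\},\tag{1}$$

where the $2n$ variables on the right are independent. The $X_v$ share an unknown density $f$, which is to be estimated, and $\epsilon_v$ has a known density $g_v$. For identical $g_v$, wavelet estimators were studied by Pensky and Vidakovic (1999) and Fan and Koo (2002). For varying $g_v$, Delaigle and Meister (2008) developed a kernel method, and Chesneau (preprint) proposed a wavelet estimator that thresholds both the transformed observations and the estimated coefficients.

The main result of Chesneau (preprint), his Theorem 1, bounds the risk of this estimator over Besov balls. Its proof computes two moments and leaves the analysis of the thresholding to a general theorem of Chesneau (2011). The customary route to such theorems goes back to Donoho et al. (1996). It uses the Rosenthal inequality for a fourth moment and the Bernstein inequality for a deviation probability. It then splits the risk into four sums, according to the sizes of the true and estimated coefficients. The bias from truncating the observations and the error from omitting the fine levels require further bounds.

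Our proof rests on two observations. First, the truncation used by the estimator satisfies

$$\exp\big(u\mathbf 1_{\{|u|\le1\}}\big)\le 1+u+u^2,\qquad u\in\mathbb R.\tag{2}$$

The right side contains the *untruncated* variable. We therefore obtain an exponential moment centered at the true coefficient, and this alone bounds the risk of the thresholded coefficient. Second, since $f$ is bounded, every omitted coefficient is at most a constant times its threshold. The whole risk is thus controlled by one deterministic sum, which is bounded by two geometric series. No concentration inequality, higher moment inequality, Besov embedding or general thresholding theorem is invoked.

Several ingredients have precedents. Bounding the exponential of a truncation by a quadratic is the device of Catoni (2012), who uses continuous truncations; see also Audibert and Catoni (2009). Truncated observations and pathwise bounds on the thresholding error appear in Delyon and Juditsky (1996). Deriving rates from an oracle inequality is the approach initiated by Donoho and Johnstone (1994). For densities, the closest results of that kind are those of Bigot (2009) and Reynaud-Bouret et al. (2011). The computation of the first two moments is the one in Chesneau (preprint), and we give it in full.

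Sections 2, 3 and 4 describe the assumptions, the wavelets and the estimator. Section 5 states the results and Section 6 proves them.

## 2 Assumptions

The density $f$ vanishes outside $[-\Omega,\Omega]$ and, for a known constant $C_*$,

$$\|f\|_\infty\le C_*.\tag{3}$$

Write $\mathcal F(h)(x)=\int h(y)e^{-ixy}dy$. Integrals without limits are over $\mathbb R$. The errors are ordinary smooth: for some $c_g>0$, $\delta>1$ and $\sigma_1,\ldots,\sigma_n>0$,

$$|\mathcal F(g_v)(x)|\ge c_g(1+\sigma_v^2x^2)^{-\delta/2},\qquad x\in\mathbb R,\quad v\in\{1,\ldots,n\}.\tag{4}$$

The role of the sample size is played by

$$w_n=\sum_{v=1}^n(1+\sigma_v^2)^{-\delta}.$$

As in Chesneau (preprint), we assume throughout that $w_n\ge e$.

## 3 Wavelets and Besov balls

Let $\phi$ and $\psi$ be compactly supported Daubechies wavelets of class $\mathcal C^\upsilon$ with $\upsilon>6+\delta$. For $\gamma\in\{\phi,\psi\}$, put $\gamma_{j,k}(x)=2^{j/2}\gamma(2^jx-k)$. Integration by parts gives $\mathcal F(\gamma)(x)=O(|x|^{-\delta-5})$ at infinity, so the Fourier integrals below converge absolutely.

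Fix an integer $\tau\ge0$. For $j\ge\tau$, let $\Lambda_j$ be a set of $O(2^j)$ integers containing every $k$ for which the support of $\phi_{j,k}$ or $\psi_{j,k}$ meets $[-\Omega,\Omega]$. Then $f$ has the orthonormal expansion

$$f=\sum_{k\in\Lambda_\tau}\alpha_{\tau,k}\phi_{\tau,k}+\sum_{j\ge\tau}\sum_{k\in\Lambda_j}\beta_{j,k}\psi_{j,k},\qquad \alpha_{\tau,k}=\int f\phi_{\tau,k},\quad\beta_{j,k}=\int f\psi_{j,k}.$$

By Parseval's identity, the integrated squared error of a wavelet estimator on $[-\Omega,\Omega]$ is at most the sum of the squared errors of its coefficients. This is our only use of orthonormality. The proof is therefore the same under Chesneau's convention, in which the system is an orthonormal basis of $\mathbb L^2([-\Omega,\Omega])$.

For $M,s>0$ and $p,r\ge1$, the Besov ball $B^s_{p,r}(M)$ is defined by

$$2^{\tau(1/2-1/p)}\|\alpha_{\tau,\cdot}\|_{\ell^p}+\Big\|\big(2^{j(s+1/2-1/p)}\|\beta_{j,\cdot}\|_{\ell^p}\big)_{j\ge\tau}\Big\|_{\ell^r}\le M.$$

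Suprema over this ball are taken over densities satisfying the assumptions of Section 2. With $q=\min(p,2)$, Hölder's inequality and $\mathrm{Card}(\Lambda_j)=O(2^j)$ give, uniformly over the ball,

$$\sum_{k\in\Lambda_j}|\beta_{j,k}|^q\le C\,2^j\,2^{-jq(s+1/2)}.\tag{5}$$

## 4 Hard thresholding estimator

For $\gamma\in\{\phi,\psi\}$, define

$$Z_v(\gamma_{j,k})=\frac1{2\pi}\int\frac{\overline{\mathcal F(\gamma_{j,k})(x)}}{\mathcal F(g_v)(x)}e^{-ixY_v}dx,\qquad G_v(\gamma_{j,k})=\frac{Z_v(\gamma_{j,k})}{(1+\sigma_v^2)^\delta}.$$

These variables are real, because replacing $x$ by $-x$ conjugates the integrand. Set

$$\theta_\gamma=\left(\frac{C_*}{2\pi c_g^2}\int(1+x^2)^\delta|\mathcal F(\gamma)(x)|^2dx\right)^{1/2},$$

$$t_n=\sqrt{\frac{\ln w_n}{w_n}},\qquad\lambda_j=\theta_\psi2^{\delta j}t_n,\qquad\eta_j=\frac{\theta_\psi2^{\delta j}}{t_n}.$$

The coefficients are estimated by

$$\widehat\alpha_{\tau,k}=\frac1{w_n}\sum_{v=1}^nG_v(\phi_{\tau,k}),\qquad\widehat\beta_{j,k}=\frac1{w_n}\sum_{v=1}^nG_v(\psi_{j,k})\mathbf 1_{\{|G_v(\psi_{j,k})|\le\eta_j\}}.$$

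Let $j_1$ be the largest integer such that $2^{j_1(2\delta+1)}\le w_n$. Given a constant $\kappa$, Chesneau's estimator is

$$\widehat f=\sum_{k\in\Lambda_\tau}\widehat\alpha_{\tau,k}\phi_{\tau,k}+\sum_{j=\tau}^{j_1}\sum_{k\in\Lambda_j}\widehat\beta_{j,k}\mathbf 1_{\{|\widehat\beta_{j,k}|\ge\kappa\lambda_j\}}\psi_{j,k}.\tag{6}$$

(His Section 4 prints $c_*$ for $c_g$ in the constant $\theta_\psi$. We use the value given in his proof.)

## 5 Results

**Theorem 1** *Consider (1) under the assumptions of Section 2, and let $\widehat f$ be given by (6) with $\kappa>2$. Let $M>0$, $p,r\ge1$ and*

$$s>(2\delta+1)\max\left(\frac1p-\frac12,\,0\right).$$

*Then*

$$\sup_{f\in B^s_{p,r}(M)}\mathbb E\int_{-\Omega}^{\Omega}(\widehat f-f)^2\le C\left(\frac{\ln w_n}{w_n}\right)^{2s/(2s+2\delta+1)},$$

*where $C$ depends only on $\Omega,C_*,c_g,\delta,\kappa,s,p,M$ and the wavelet system.*

This contains Theorem 1 of Chesneau (preprint). That statement assumes $\kappa\ge8/3+2+2\sqrt{16/9+4}\approx9.47$, with $s>0$ when $p\ge2$ and $s>(2\delta+1)/p$ when $p<2$.

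Theorem 2 of the same preprint is a companion lower bound. It assumes in addition that $\inf_v\sigma_v>0$ and that, for all $v$ and $\ell\in\{0,1,2\}$,

$$\lim_{x\to0}\sigma_v^2|x|^{\delta+2\ell}|\mathcal F(g_v)^{(\ell)}(x)|\le C_g,\qquad\lim_{x\to\infty}\sigma_v^2|x|^{\delta+\ell}|\mathcal F(g_v)^{(\ell)}(x)|\le C_g.\tag{7}$$

It asserts that the minimax risk is at least $c(w_n^*)^{-2s/(2s+2\delta+1)}$, where $w_n^*=\sum_{v=1}^n\sigma_v^{-2\delta}$. We prove no lower bound here, and the next result shows that this one does not hold in the stated generality. The proof of Theorem 1 does not use it.

**Proposition 1** *Let $g_v(x)=e^{-|x|/\sigma_v}/(2\sigma_v)$ with $\sigma_v=v^{1/4}$. Then (4) and (7) hold with $\delta=2$, and $w_n\sim w_n^*\sim\ln n$. However, for $s>0$, $p\ge2$, $r\ge1$ and $n$ large, there is an estimator $\widetilde f$ such that*

$$\sup_{f\in B^s_{p,r}(M)}\mathbb E\int_{-\Omega}^{\Omega}(\widetilde f-f)^2\le Cn^{-s/(4s+10)}=o\big((w_n^*)^{-2s/(2s+5)}\big).$$

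The step that fails is inequality (19) of the preprint, which bounds $\rho\star g_v$ from below, uniformly in $v$, for a fixed density $\rho$. In our example, $\|\rho\star g_v\|_\infty\le1/(2\sigma_v)\to0$. The lower bound of Delaigle and Meister (2008) excludes such errors through their condition (C.1).

## 6 Proofs

We begin with the risk of a single coefficient.

**Lemma 1** *Let $L\ge1$ and $\kappa>2$. Let $U_1,\ldots,U_n$ be independent real random variables with $\sum_v\mathbb EU_v^2\le L$. Put $b=\sum_v\mathbb EU_v$ and $S=\sum_vU_v\mathbf 1_{\{|U_v|\le1\}}$. Then*

$$\mathbb E\big(S\mathbf 1_{\{|S|\ge\kappa L\}}-b\big)^2\le(\kappa+2)^2\left[\min\left(\frac{b^2}{(\kappa-2)^2},L^2\right)+2L^2e^{-L}\right].$$

**Proof of Lemma 1.** Inequality (2) holds for $|u|\le1$ because $e^u-1-u\le u^2\sum_{m\ge2}1/m!\le u^2$. It holds for $|u|>1$ because $u+u^2\ge0$. Applying it to $\pm U_v$ and using independence, we get

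$$\mathbb Ee^{\pm S}\le\prod_{v=1}^n\big(1\pm\mathbb EU_v+\mathbb EU_v^2\big)\le e^{\pm b+L}.$$

Hence $D=|S-b|$ satisfies $\mathbb Ee^D\le2e^L$.

Let $R=|S\mathbf 1_{\{|S|\ge\kappa L\}}-b|$. Thresholding moves $S$ by at most $\kappa L$, so $R\le\kappa L+D$.

- If $D\le2L$, then $R\le(\kappa+2)L$. If moreover $|b|<(\kappa-2)L$, then $|S|<\kappa L$ and $R=|b|$.
- If $D>2L$, then $R\le(\kappa+2)L+(D-2L)\le(\kappa+2)L\,e^{(D-2L)/2}$, since $(\kappa+2)L\ge2$.

In both cases,

$$R^2\le(\kappa+2)^2\left[\min\left(\frac{b^2}{(\kappa-2)^2},L^2\right)+L^2e^{D-2L}\right].$$

Taking expectations proves the lemma. □

**Proof of Theorem 1.** Write $d=2\delta+1$. The constant $C$ may change from line to line and depends only on the quantities listed in the theorem.

*Two moments.* We have $\mathbb Ee^{-ixY_v}=\mathcal F(f)(x)\mathcal F(g_v)(x)$. The Fubini and Plancherel theorems therefore give

$$\mathbb EZ_v(\gamma_{j,k})=\frac1{2\pi}\int\overline{\mathcal F(\gamma_{j,k})}\,\mathcal F(f)=\int f\gamma_{j,k}.\tag{8}$$

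The density of $Y_v$ is the convolution $f\star g_v$. We bound it by its supremum, apply the Plancherel theorem and rescale by $2^j$. By (4) and $1+\sigma_v^24^jx^2\le4^j(1+\sigma_v^2)(1+x^2)$, this yields

$$\mathbb EZ_v(\gamma_{j,k})^2\le\frac{\|f\star g_v\|_\infty}{2\pi}\int\frac{|\mathcal F(\gamma)(x)|^2}{|\mathcal F(g_v)(2^jx)|^2}dx\le\frac{\|f\star g_v\|_\infty}{C_*}\,\theta_\gamma^2\,2^{2\delta j}(1+\sigma_v^2)^\delta.\tag{9}$$

By (3), $\|f\star g_v\|_\infty\le C_*$. Consequently,

$$\sum_{v=1}^n\mathbb EG_v(\gamma_{j,k})=w_n\int f\gamma_{j,k},\qquad\sum_{v=1}^n\mathbb EG_v(\gamma_{j,k})^2\le\theta_\gamma^2\,2^{2\delta j}w_n.\tag{10}$$

In particular, $\mathbb E(\widehat\alpha_{\tau,k}-\alpha_{\tau,k})^2\le C/w_n\le Ct_n^2$.

*Reduction to one sum.* By (10), Lemma 1 applies to $U_v=G_v(\psi_{j,k})/\eta_j$ with $L=\ln w_n$. Since $w_n/\eta_j=L/\lambda_j$, we have $S=L\widehat\beta_{j,k}/\lambda_j$ and $b=L\beta_{j,k}/\lambda_j$. Multiplying the conclusion by $(\lambda_j/L)^2$ gives

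$$\mathbb E\big(\widehat\beta_{j,k}\mathbf 1_{\{|\widehat\beta_{j,k}|\ge\kappa\lambda_j\}}-\beta_{j,k}\big)^2\le C\min(\beta_{j,k}^2,\lambda_j^2)+\frac{C\lambda_j^2}{w_n}.$$

Summed over $\tau\le j\le j_1$ and $k\in\Lambda_j$, the last term contributes at most $Ct_n^22^{j_1d}/w_n\le Ct_n^2$.

For $j>j_1$ we have $2^{jd}>w_n$, so $\lambda_j\ge\theta_\psi2^{-j/2}$. By (3),

$$|\beta_{j,k}|\le C_*\|\psi\|_1\,2^{-j/2}\le C\lambda_j.$$

The squared error $\beta_{j,k}^2$ of an omitted coefficient is therefore also at most $C\min(\beta_{j,k}^2,\lambda_j^2)$. Adding the errors of all the coefficients, we obtain the oracle inequality

$$\mathbb E\int_{-\Omega}^{\Omega}(\widehat f-f)^2\le Ct_n^2+C\sum_{j\ge\tau}\sum_{k\in\Lambda_j}\min(\beta_{j,k}^2,\lambda_j^2).\tag{11}$$

*Summation.* Let $q=\min(p,2)$ and $a=q(s+d/2)-d$. The assumption on $s$ says exactly that $a>0$. Each minimum in (11) is at most $\lambda_j^2$, and also at most $\lambda_j^{2-q}|\beta_{j,k}|^q$. Hence, by (5),

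$$\sum_{k\in\Lambda_j}\min(\beta_{j,k}^2,\lambda_j^2)\le C\min\big(t_n^2\,2^{jd},\ t_n^{2-q}\,2^{-ja}\big).$$

Define the real number $J$ by $2^{J(s+d/2)}=1/t_n$. At $j=J$, both terms in the last minimum equal $t_n^{4s/(2s+d)}$. We sum the first over $j\le J$ and the second over $j>J$. Both series are geometric, so the double sum in (11) is at most $Ct_n^{4s/(2s+d)}$. As $t_n\le1$, the term $Ct_n^2$ obeys the same bound. This is the stated rate. □

**Proof of Proposition 1.** Here $\mathcal F(g_v)(x)=(1+\sigma_v^2x^2)^{-1}$, so (4) holds with $\delta=2$ and $c_g=1$. The limits in (7) equal $0$ and $(\ell+1)!\le6$. Both $w_n=\sum_v(1+\sqrt v)^{-2}$ and $w_n^*=\sum_v1/v$ are equivalent to $\ln n$.

Since $\|f\star g_v\|_\infty\le1/(2\sigma_v)$, inequality (9) gives

$$\mathbb EZ_v(\gamma_{j,k})^2\le C2^{4j}\sigma_v^3\le C2^{4j}n^{3/4}.$$

Together with (8), this shows that $n^{-1}\sum_vZ_v(\gamma_{j,k})$ estimates $\int f\gamma_{j,k}$ without bias and with variance at most $C2^{4j}n^{-1/4}$. Let $\widetilde f$ be the wavelet series with these coefficients, stopped at level $m$. By (5) with $q=2$, its risk is at most

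$$C\big(2^{5m}n^{-1/4}+2^{-2sm}\big).$$

Taking $2^m$ of order $n^{1/(8s+20)}$ gives the result. □

## References

Audibert, J.-Y. and Catoni, O. (2009). Risk bounds in linear regression through PAC-Bayesian truncation. arXiv:0902.1733.

Bigot, J. (2009). On the usefulness of Meyer wavelets for deconvolution and density estimation. arXiv:0902.2165.

Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. H. Poincaré Probab. Statist.*, 48, 1148–1185.

Chesneau, C. (preprint). Wavelet-based density estimation in a heteroscedastic convolution model. Manuscript, Université de Caen Basse-Normandie. Theorem and equation numbers refer to this single-author version.

Chesneau, C. (2011). Adaptive wavelet estimator for a function and its derivatives in an indirect convolution model. *Journal of Statistical Theory and Practice*.

Delaigle, A. and Meister, A. (2008). Density estimation with heteroscedastic error. *Bernoulli*, 14, 562–579.

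Delyon, B. and Juditsky, A. (1996). On minimax wavelet estimators. *Appl. Comput. Harmon. Anal.*, 3, 215–228.

Donoho, D.L. and Johnstone, I.M. (1994). Ideal spatial adaptation by wavelet shrinkage. *Biometrika*, 81, 425–455.

Donoho, D.L., Johnstone, I.M., Kerkyacharian, G. and Picard, D. (1996). Density estimation by wavelet thresholding. *Ann. Statist.*, 24, 508–539.

Fan, J. and Koo, J.Y. (2002). Wavelet deconvolution. *IEEE Trans. Inform. Theory*, 48, 734–747.

Pensky, M. and Vidakovic, B. (1999). Adaptive wavelet estimator for nonparametric density deconvolution. *Ann. Statist.*, 27, 2033–2053.

Reynaud-Bouret, P., Rivoirard, V. and Tuleau-Malot, C. (2011). Adaptive density estimation: a curse of support? *J. Statist. Plann. Inference*, 141, 115–139.
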